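# A Short Convergence Proof for the Inexact Barzilai-Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hu and Dai proved that the Barzilai-Borwein method for a symmetric positive definite system remains R-linearly convergent when the gradient $g_k$ is replaced by an approximation $\tilde g_k$ with $\|\tilde g_k-g_k\|\le\eta\|\tilde g_k\|$ and $\eta$ small. For saddle point problems they also treated, with safeguarded stepsizes, errors controlled by $\|\tilde g_{k-1}\|$. We derive both results from one polynomial identity. It shows that, up to the error, every iteration is a contraction in a norm that depends on the current stepsize. The proof uses no convergence result for the exact method, and its constants are explicit and independent of the dimension. A supplementary argument shows that, under the first error rule, $\eta\le1/(20\kappa)$ suffices, where $\kappa$ is the condition number. For the method without safeguard, this order in $\kappa$ is optimal.

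**Keywords.** Barzilai-Borwein method, inexact gradient, saddle point problem, Lyapunov function, R-linear convergence.

## 1. Introduction

Let $A$ be symmetric positive definite and $C$ symmetric positive semidefinite. Eliminating $u$ from the saddle point problem

$$\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}\begin{pmatrix}u\\ p\end{pmatrix}=\begin{pmatrix}f\\ h\end{pmatrix}\tag{1.1}$$

leaves the system

$$\bar Ap=\bar b,\qquad \bar A=BA^{-1}B^T+C,\quad \bar b=BA^{-1}f-h.\tag{1.2}$$

We assume that $\bar A$ is positive definite. The Uzawa algorithm is the gradient method for (1.2) with a fixed stepsize. Each gradient costs a linear solve with $A$, which may be done approximately (Elman and Golub [4]).

Hu and Dai [5] combined such approximate gradients with the stepsize of Barzilai and Borwein (BB) [2]. Let $\xi_k=\tilde g_k-g_k$ be the error in the $k$-th gradient and $\|\cdot\|$ the Euclidean norm. Their main result [5, Theorem 2.3] gives R-linear convergence under the rule

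$$\|\xi_k\|\le\eta\|\tilde g_k\|\quad\text{for all }k,\tag{1.3}$$

provided $\eta$ is below a threshold depending on the extreme eigenvalues and the dimension. They then extend it to errors controlled by $\|\tilde g_{k-1}\|$, as needed for (1.1) [5, Theorem 3.2]. Their proof compares the iterates, over long blocks, with those of a restarted exact BB method, and so rests on the convergence theory of that method.

For the exact method, Raydan [8] proved convergence and Dai and Liao [3] proved R-linear convergence, both by induction over the eigencomponents. Li and Sun [7] gave a short componentwise proof with factor $1-1/\kappa$, and Azmi and Kunisch [1] treated Hilbert spaces. Yang and Yuan found the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ in [10], and gave two further proofs of R-linear convergence. The one in [12] deduces it from Raydan's theorem by compactness. The one in [11], which is closest to ours in spirit, uses a Lyapunov function built from the two extreme eigencomponents. That function does not bound the gradient norm, so an induction over the spectrum and a compactness argument are still needed.

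Our Lyapunov function is a norm. Gradient errors can therefore be handled by the triangle inequality, one iteration at a time. There is no comparison sequence, induction over eigenvalues, compactness argument or choice of subsequences. Two ingredients have precedents. The leading term of the norm is the $A^{-1}$-norm of the error in the iterate, which Raydan and Svaiter [9] used for the different method that takes each Cauchy step twice. Adding a multiple of a quadratic constraint to a Lyapunov inequality is a standard device from control theory; see [6]. We have not found the norm (2.5) or the identity (2.8) in the literature.

Section 2 proves the main theorem, and Section 3 obtains the saddle point version from the same lemma. Section 4, on which those proofs do not depend, takes up the question raised in [5] of how large $\eta$ can be. Section 5 concludes.

## 2. The inexact Barzilai-Borwein method

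In this section $A$ is any symmetric positive definite matrix, with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and $\kappa=\lambda_n/\lambda_1$. We seek $x^*=A^{-1}b$, and $\tilde g_k=g_k+\xi_k$ approximates $g_k=Ax_k-b$.

**Algorithm 2.1** *(Inexact BB [5])*

*Step 1. Choose $x_0$, obtain $\tilde g_0$, and put $\alpha_0=\tilde g_0^T\tilde g_0/\tilde g_0^TA\tilde g_0$ and $k=0$.*

*Step 2. Put $s_k=-\alpha_k\tilde g_k$ and $x_{k+1}=x_k+s_k$, and obtain $\tilde g_{k+1}$.*

*Step 3. Put $q_k=s_k^T(\tilde g_{k+1}-\tilde g_k)/s_k^Ts_k$ and $\alpha_{k+1}=1/q_k$. Increase $k$ by one and return to Step 2.*

The algorithm stops as soon as some $\tilde g_k$ vanishes. Under (1.3) this means $x_k=x^*$.

With $e_k=\xi_{k+1}-\xi_k$, we have $\tilde g_{k+1}-\tilde g_k=As_k+e_k$, that is,

$$\tilde g_{k+1}=(I-\alpha_kA)\tilde g_k+e_k.\tag{2.1}$$

Hence, for $\alpha_k>0$ and $\tilde g_k\neq0$,

$$|q_k-R_k|\le\frac{\|e_k\|}{\alpha_k\|\tilde g_k\|},\qquad\text{where } R_k=\frac{\tilde g_k^TA\tilde g_k}{\tilde g_k^T\tilde g_k}\in[\lambda_1,\lambda_n].\tag{2.2}$$

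We first bound the stepsizes, by a shortened form of the induction in [5, Theorem 2.2].

**Lemma 2.2** *If (1.3) holds with $\eta\le1/(9\kappa)$, then Algorithm 2.1 is well defined and $\lambda_1/2\le1/\alpha_k\le\lambda_n+\lambda_1/2$ for all $k$.*

**Proof** Let $\sigma=\eta/(1-\eta)\le1/(8\kappa)$ and suppose $\alpha_k>0$. By (1.3) and (2.1),

$$\|e_k\|\le\eta(\|\tilde g_k\|+\|\tilde g_{k+1}\|)\le\eta(1+\|I-\alpha_kA\|)\|\tilde g_k\|+\eta\|e_k\|.$$

Since $\|I-\alpha_kA\|=\max\{1-\alpha_k\lambda_1,\ \alpha_k\lambda_n-1\}$, (2.2) gives

$$|q_k-R_k|\le\sigma\max\{2/\alpha_k-\lambda_1,\ \lambda_n\}.\tag{2.3}$$

The claimed bounds hold for $1/\alpha_0=R_0$. If they hold for $1/\alpha_k$, then $|q_k-R_k|\le2\sigma\lambda_n\le\lambda_1/4$, so they hold for $1/\alpha_{k+1}=q_k$. *q.e.d.*

We now introduce the norm. Fix numbers $\ell$ and $L$ with

$$0<\ell\le\lambda_1\le\lambda_n\le L,\qquad K=L/\ell.\tag{2.4}$$

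Let $v_i$ be the coordinates of a vector $v$ in an orthonormal eigenbasis of $A$. For $1/\alpha\in[\ell,L]$, define

$$\|v\|_\alpha^2=\sum_{i=1}^n\Big(\frac L{\lambda_i}\Big)^3\varphi(\alpha\lambda_i)\,v_i^2,\qquad \varphi(r)=1-r+r^2.\tag{2.5}$$

As $r\le\varphi(r)\le\max\{1,r^2\}$ for $r>0$, we have $\lambda_i/L\le\varphi(\alpha\lambda_i)\le(\lambda_i/\ell)^2$. Therefore

$$\|v\|\le\|v\|_\alpha\le K^{3/2}\|v\|.\tag{2.6}$$

The next lemma is the core of the proof. It assumes nothing about the errors.

**Lemma 2.3** *Assume (2.4). Let $x_{k+1}=x_k-\alpha_k\tilde g_k$ with $1/\alpha_k\in[\ell,L]$ for all $k$. Whenever $\tilde g_k\ne0$, let $1/\alpha_{k+1}$ be the point of $[\ell,L]$ nearest to $q_k$. Then $N_k=\|\tilde g_k\|_{\alpha_k}$ satisfies*

$$N_{k+1}\le\Big(1-\frac1{4K}\Big)N_k+3K^4\|e_k\|.\tag{2.7}$$

**Proof** Comparing the coefficients of $1$, $r$ and $r^2$ verifies the identity

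$$(1-r)^2\varphi(s)=\varphi(r)-\frac r2+s(r^2+s^2)(s-1)-\frac r2(1-2s)^2-s(1+s)(1-s)^2.\tag{2.8}$$

Write $v=\tilde g_k$, $\alpha=\alpha_k$, $\beta=\alpha_{k+1}$, and take $r=\alpha\lambda_i$, $s=\beta\lambda_i$. The last two terms of (2.8) are nonpositive, and $\varphi(r)/r=r+1/r-1\le\max\{r,1/r\}\le K$. Thus

$$(1-\alpha\lambda_i)^2\varphi(\beta\lambda_i)\le\Big(1-\frac1{2K}\Big)\varphi(\alpha\lambda_i)+\lambda_i^3\,\beta(\alpha^2+\beta^2)(\beta\lambda_i-1).$$

Multiplying by $(L/\lambda_i)^3v_i^2$ and summing over $i$, we get

$$\|(I-\alpha A)v\|_\beta^2\le\Big(1-\frac1{2K}\Big)N_k^2+L^3\beta(\alpha^2+\beta^2)\;v^T(\beta A-I)v.\tag{2.9}$$

With exact gradients the last term is zero, by the definition of the BB stepsize. In general, if $v\ne0$, then $|1/\beta-R_k|\le|q_k-R_k|$ because $R_k\in[\ell,L]$. So (2.2) and (2.6) give

$$v^T(\beta A-I)v=\beta\|v\|^2(R_k-1/\beta)\le\frac\beta\alpha\|v\|\,\|e_k\|\le KN_k\|e_k\|.$$

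The resulting bound is trivial if $v=0$. Since $L^3\beta(\alpha^2+\beta^2)\le2K^3$, we obtain

$$\|(I-\alpha A)v\|_\beta^2\le\Big(1-\frac1{2K}\Big)N_k^2+2K^4N_k\|e_k\|\le\Big[\Big(1-\frac1{4K}\Big)N_k+2K^4\|e_k\|\Big]^2.$$

Now (2.7) follows from (2.1), the triangle inequality and $\|e_k\|_\beta\le K^4\|e_k\|$. *q.e.d.*

**Theorem 2.4** *Let $K=2\kappa+1$, and let (1.3) hold with $\eta\le1/(48K^5)$. Then Algorithm 2.1 is well defined and its iterates satisfy*

$$\|g_k\|\le2K^{3/2}\Big(1-\frac1{8K}\Big)^k\|g_0\|.\tag{2.10}$$

*In particular, it reaches $x^*$ after finitely many iterations or converges to $x^*$ R-linearly.*

**Proof** By Lemma 2.2, Lemma 2.3 applies with $\ell=\lambda_1/2$ and $L=\lambda_n+\lambda_1/2$. Put $\varepsilon=1/(16K)$, so that $3K^4\eta\le\varepsilon$. By (1.3) and (2.6), $\|e_k\|\le\eta(N_k+N_{k+1})$. Hence (2.7) gives $N_{k+1}\le(1-3\varepsilon)N_k+\varepsilon N_{k+1}$, and so

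$$N_{k+1}\le\frac{1-3\varepsilon}{1-\varepsilon}N_k\le(1-2\varepsilon)N_k.$$

Finally, $\|g_k\|\le(1+\eta)N_k$ and $N_0\le K^{3/2}\|g_0\|/(1-\eta)$. *q.e.d.*

This proves [5, Theorem 2.3] in full. That theorem asks for a positive threshold, at most $1/(9\kappa^2)$, depending only on $\lambda_1$, $\lambda_n$ and $n$. Ours depends on $\kappa$ alone.

## 3. The inexact BB method for saddle point problems

We return to (1.1), with solution $(u^*,p^*)$. Section 2 is now applied with $\bar A$, $\bar b$ and $p_k$ in place of $A$, $b$ and $x_k$. Thus $g_k=\bar Ap_k-\bar b$, and $\lambda_1$, $\lambda_n$ denote the smallest and largest eigenvalues of $\bar A$.

**Algorithm 3.1** *(Inexact BB for saddle point problems [5])*

*Step 1. Choose $p_0$, $\tau\ge0$, $\rho>1$ and $\alpha_0\in[\rho^{-1},\rho]$, and put $k=0$.*

*Step 2. Find $u_{k+1}$ with $Au_{k+1}=f-B^Tp_k+\delta_k$, where $\|\delta_k\|\le\tau\|\tilde g_{k-1}\|$ if $k\ge1$. Put $\tilde g_k=Cp_k-Bu_{k+1}+h$.*

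*Step 3. If $k\ge1$, let $1/\alpha_k$ be the point of $[\rho^{-1},\rho]$ nearest to $q_{k-1}$.*

*Step 4. Put $p_{k+1}=p_k-\alpha_k\tilde g_k$. Increase $k$ by one and return to Step 2.*

The first residual $\delta_0$ is arbitrary. If $\tilde g_{k-1}=0$, then $q_{k-1}$ is undefined and any $\alpha_k\in[\rho^{-1},\rho]$ may be used. We assume

$$\rho\ge\max\{1/\lambda_1,\ \lambda_n\},\tag{3.1}$$

which is weaker than the corresponding condition (3.8) of [5].

**Theorem 3.2** *Suppose that (3.1) holds and $\tau\|BA^{-1}\|\le1/(48\rho^{10})$. Then the iterates of Algorithm 3.1 satisfy*

$$\|p_k-p^*\|+\|u_{k+1}-u^*\|=O\Big(\Big(1-\frac1{16\rho^2}\Big)^k\Big).$$

**Proof** Lemma 2.3 applies with $\ell=\rho^{-1}$, $L=\rho$ and $K=\rho^2$. Put $\varepsilon=1/(16K)$ and $\bar\eta=\tau\|BA^{-1}\|$, so that $3K^4\bar\eta\le\varepsilon$. Since $\xi_k=-BA^{-1}\delta_k$, we have $\|\xi_k\|\le\bar\eta N_{k-1}$ for $k\ge1$. Hence (2.7) gives

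$$N_{k+1}\le(1-3\varepsilon)N_k+\varepsilon N_{k-1},\qquad k\ge1.$$

Because $(1-3\varepsilon)(1-\varepsilon)+\varepsilon\le(1-\varepsilon)^2$, induction yields

$$N_k\le(1-\varepsilon)^k\max\{N_0,\ N_1/(1-\varepsilon)\}.$$

The claim follows from $p_k-p^*=\bar A^{-1}(\tilde g_k-\xi_k)$ and $u_{k+1}-u^*=A^{-1}(\delta_k-B^T(p_k-p^*))$. *q.e.d.*

Our threshold for $\tau$ involves $\rho$ and $\|BA^{-1}\|$, as does the one constructed by Hu and Dai in [5, (3.11)]. The printed statement of [5, Theorem 3.2] differs in two ways. It additionally assumes (1.3) with $\eta\le1/(9\kappa^2)$, and it names only $\lambda_1$, $\lambda_n$ and $n$ as parameters of the threshold. That literal form is also true: Theorem 4.1 shows that, under the additional assumption, $\tau$ needs no restriction.

## 4. The size of the tolerance

The constants above were chosen to keep the proofs short. A closer estimate, again based on the $A^{-1}$-norm of the error, gives the correct order of the tolerance in (1.3).

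**Theorem 4.1** *Let (1.3) hold with*

$$\eta\le\max\Big\{\frac1{9\kappa^2},\ \frac1{20\kappa}\Big\}.\tag{4.1}$$

*Then Algorithm 2.1 reaches the solution after finitely many iterations or converges to it R-linearly. The same is true of Algorithm 3.1, for any $\tau$, if (3.1) holds and its errors satisfy (1.3) and (4.1), with $\kappa$ the condition number of $\bar A$.*

**Proof** We use the notation of Section 2 for both algorithms. For Algorithm 3.1, convergence of $u_k$ follows from that of $p_k$ as in Section 3. We may assume equality in (4.1), and $\tilde g_k\ne0$ for all $k$. Note that $\eta\le1/(9\kappa)$, and let $\sigma=\eta/(1-\eta)$.

The stepsizes are positive, by Lemma 2.2 or by the safeguard, so (2.3) holds. Put $\Delta_k=|1/\alpha_{k+1}-R_k|\le|q_k-R_k|$. Since $1/\alpha_k\le\lambda_n+\Delta_{k-1}$, we get $\Delta_k\le\sigma(2\lambda_n-\lambda_1+2\Delta_{k-1})$, and so

$$\limsup_{k\to\infty}\Delta_k\le\gamma\lambda_1,\qquad\gamma=\frac{2\kappa-1}{\eta^{-1}-3}.\tag{4.2}$$

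In particular, $\alpha_k$ is bounded away from zero. The error $z_k=x_k-x^*$ satisfies

$$z_{k+1}=(I-\alpha_kA)z_k-\alpha_k\xi_k,\qquad\|\xi_k\|\le\sigma\|g_k\|\le\sigma\lambda_n\|z_k\|.\tag{4.3}$$

*Case 1: $\kappa\le8/5$.* Here $\eta=1/(9\kappa^2)$ and $\gamma\le2/(9\kappa)$. The convex function $\kappa/2+2/(9\kappa)+1/(9\kappa^2)$ is less than $1$ at $\kappa=1$ and at $\kappa=8/5$. Hence $(1-\eta)(1-\gamma)>\kappa/2$, and (4.2) gives $\limsup(1+\sigma)\alpha_k\lambda_n<2$. By (4.3),

$$\|z_{k+1}\|\le\max\{1-\alpha_k(\lambda_1-\sigma\lambda_n),\ (1+\sigma)\alpha_k\lambda_n-1\}\,\|z_k\|.$$

As $\sigma\lambda_n\le\lambda_1/8$, this factor is eventually at most a constant less than $1$.

*Case 2: $\kappa>8/5$.* Here $\eta<1/23$, $\eta\kappa<0.07$ and $\sigma\kappa<0.074$. Also $\gamma$ equals $(2\kappa-1)/(9\kappa^2-3)$ or $(2\kappa-1)/(20\kappa-3)$, and both are less than $1/9$. By (4.2), for all large $k$,

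$$\alpha_{k+1}R_k\le\frac98,\qquad\frac1{2\lambda_n}\le\alpha_k\le\frac9{8\lambda_1}.\tag{4.4}$$

We consider only such $k$. Define

$$E_k=z_k^TA^{-1}z_k,\qquad D_k=\alpha_k\|z_k\|^2,\qquad F_k=z_k^TAz_k.$$

From (4.3) and $\|A^{-1}-\alpha_kI\|\le9/(8\lambda_1)$,

$$\begin{aligned}E_{k+1}&=E_k-2D_k+\alpha_k^2F_k-2\alpha_kz_k^T(A^{-1}-\alpha_kI)\xi_k+\alpha_k^2\xi_k^TA^{-1}\xi_k\\&\le E_k-2D_k+\alpha_k^2F_k+\tfrac98(2\sigma\kappa+\sigma^2\kappa^2)D_k\\&\le E_k-1.825D_k+\alpha_k^2F_k.\end{aligned}\tag{4.5}$$

To bound the last term, let $\beta=1/R_k$. Since $\tilde g_k^T(\beta A-I)\tilde g_k=0$ and $z_{k+1}=z_k-\alpha_k\tilde g_k$,

$$\beta F_{k+1}-\|z_{k+1}\|^2=\big(\beta F_k-\|z_k\|^2\big)+2\alpha_k\big(\tilde g_k^Tz_k-\beta\tilde g_k^Tg_k\big).\tag{4.6}$$

Squaring (1.3) gives $2\tilde g_k^Tg_k\ge(1-\eta^2)\|\tilde g_k\|^2+\|g_k\|^2$. The arithmetic-geometric mean and Cauchy-Schwarz inequalities then give

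$$(1-\eta^2)\|\tilde g_k\|^2\|g_k\|^2\le(\tilde g_k^TAz_k)^2\le R_k\|\tilde g_k\|^2F_k.$$

Together with $F_k^2\le\|z_k\|^2\|g_k\|^2$, this shows $\beta F_k\le\|z_k\|^2/(1-\eta^2)$. Next, $\tilde g_k^Tg_k\ge(1-\eta)\|\tilde g_k\|^2$, so

$$\tilde g_k^Tz_k-\beta\tilde g_k^Tg_k\le\|\tilde g_k\|\|z_k\|-(1-\eta)\beta\|\tilde g_k\|^2\le\frac{\|z_k\|^2}{4(1-\eta)\beta}.$$

Insert both bounds in (4.6), multiply by $\beta$, and use $\beta\le2\kappa\alpha_k$:

$$\beta^2F_{k+1}-\beta\|z_{k+1}\|^2\le\Big[\frac{2\kappa\eta^2}{1-\eta^2}+\frac1{2(1-\eta)}\Big]D_k\le0.53D_k.$$

Multiplying by $(\alpha_{k+1}/\beta)^2$ and using (4.4), we get $\alpha_{k+1}^2F_{k+1}\le1.125D_{k+1}+0.68D_k$. With the index lowered by one, this turns (4.5) into

$$E_{k+1}\le E_k-0.7D_k+0.68D_{k-1}.$$

Since $D_k\ge E_k/(2\kappa)$, it follows that

$$E_{k+1}+0.69D_k\le\Big(1-\frac1{200\kappa}\Big)(E_k+0.69D_{k-1})$$

for all large $k$. Hence $z_k\to0$ R-linearly. *q.e.d.*

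For Algorithm 2.1, the bound (4.1) is optimal up to a factor of $20$.

**Proposition 4.2** *If $\kappa>1$ and $\eta>1/\kappa$, there are a starting point and errors satisfying (1.3) for which Algorithm 2.1 breaks down.*

**Proof** Scale so that $\lambda_1=1$, and work in the plane spanned by eigenvectors for $\lambda_1$ and $\lambda_n$, where $A=\operatorname{diag}(1,\kappa)$. Take $g_0=(t,1)^T$ with $t>0$, and $\xi_0=\xi_1=0$. Then $\alpha_0=\alpha_1=(1+t^2)/(\kappa+t^2)<1$, the gradient $g_1$ is a nonzero multiple of $(1,-t)^T$, and $g_2\ne0$. Choose $\tilde g_2=g_1$. Then

$$\frac{\|\xi_2\|}{\|\tilde g_2\|}=\frac{\alpha_1\|Ag_1\|}{\|g_1\|}\to\frac1\kappa\qquad(t\to0),$$

so (1.3) holds for small $t$. But $q_1=0$, and $\alpha_2$ is undefined. *q.e.d.*

## 5. Conclusions and discussions

On a strictly convex quadratic, the BB gradients need not decrease in the Euclidean norm, but by (2.8) they do decrease in the norms (2.5). Convergence under either error rule, with a small tolerance, then reduces to a scalar recursion. For $\eta=0$, (2.10) also shows that the exact method, started with the Cauchy step, reduces the gradient norm by a factor $\epsilon\in(0,1/2]$ within $O(\kappa\log(\kappa/\epsilon))$ iterations, in any dimension.

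Our convergence factor is weaker than those known for the exact method [7, 10]. We have also determined the order of the tolerance only for the rule (1.3). When the errors are controlled by $\|\tilde g_{k-1}\|$ alone, the bound in Theorem 3.2 is probably pessimistic, and we leave its best form open.
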